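\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{prop}[theorem]{\bf Proposition}
\newtheorem{coro}[theorem]{\bf Corollary}
\newtheorem{defn}[theorem]{\bf Definition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad \hfill$\Box$\vspace{2ex}}
\numberwithin{equation}{section}
\def\bE{\mathbb E}
\def\bF{\mathbb F}
\def\bN{\mathbb N}
\def\bP{\mathbb P}
\def\bR{\mathbb R}
\def\bz{{\bf z}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cN{{\cal N}}
\def\cR{{\cal R}}

\begin{document}
\title{\bf Learning Rates for Multi-task Regression\\ and the Price of Many Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the number $m$ of tasks affects the best possible learning rate from $n$ samples, for arbitrary hypothesis classes. The complexity of a class is measured by the entropy of its single-task slices. We prove that finiteness of this entropy characterizes learnability of convex classes containing zero, even for infinitely many tasks. If the slices have bounded entropy at a scale $\gamma$, the worst-case squared error for large $n$ has the exact order $\min\{\gamma,\gamma^2\log(mn)/\log n\}$. If they have entropy $\gamma^{-p}$, there is a phase transition at $p=2$. For $p\le2$, the single-task rate $n^{-2/(2+p)}$ holds for every $m$, up to a logarithm. For $p>2$, its exponent survives if and only if $\log(2m)=n^{o(1)}$, and the optimal rate for infinitely many tasks is $n^{-1/p}$, up to logarithms.
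\end{abstract}

\section{Introduction}

A learning algorithm turns $n$ sample data into a prediction function, and its learning rate describes how fast that function approaches the regression function. For a single task, the theory relates this rate to the covering numbers of the hypothesis class \cite{CuckerSmale,YangBarron}. Suppose that the outputs are bounded and that the regression function lies in a class whose empirical entropy at scale $\gamma$ is at most $\gamma^{-p}$. Rakhlin, Sridharan and Tsybakov \cite{RST} proved that the squared error $n^{-2/(2+p)}$ is attainable for every $p>0$ and every input distribution, and this rate cannot be improved. For $p>2$, least squares only guarantees $n^{-1/p}$ \cite{BirgeMassart}, but better algorithms avoid this loss.

In multi-task learning the target function takes values in $\bR^m$, where $m$ is the number of tasks \cite{MP}. Gui and Zhang \cite{GuiZhang} asked how $m$ affects the learning rate. For regularization networks they obtained an upper bound growing polynomially in $m$. An upper bound cannot show that such an effect is real, and in some kernel settings there are rates that hold in infinite dimension \cite{CDV,LMMG}. For general classes, the available tools include the entropy of the whole vector-valued class \cite{ParkMuandet,RWZ}, vector contraction inequalities \cite{FosterRakhlin,Maurer}, and reduction to the $m$ coordinates \cite{RaSuTe}. The entropy grows linearly in $m$ even for constant functions, and bounds in terms of the coordinates lose powers of $m$. To our knowledge, it has remained unknown whether the single-task rate extends to many tasks, and which quantity governs learnability when $m=\infty$.

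This paper answers the first question for arbitrary classes and the second for convex ones. A {\it slice} of a class $\cF$ is a single-task class $\{\langle u(\cdot),f(\cdot)\rangle:f\in\cF\}$, where $u(x)$ is a vector of norm at most one that may depend on the input. Let $H(\gamma)$ be the largest empirical entropy of a slice. For outputs in the Euclidean unit ball, we show that every class can be learned with squared error of order
$$
\min\Bigl\{\gamma+\frac{1+H(\gamma)}{n}\log(2n),\ \ \gamma^2\log(2mn)+\frac{1+H(\gamma)}{n}\log^{10}(2mn)\Bigr\}.
$$
So $m$ tasks cost at most a power of $\log(2mn)$ more than the single-task bound $\gamma^2+(1+H(\gamma))/n$. We also show that a logarithmic cost in $m$ is unavoidable, and we find the exact order of the first term. When $H(\gamma)\le\gamma^{-p}$, the optimal worst-case rates are as follows, up to factors $n^{o(1)}$.
\begin{center}
\begin{tabular}{c|c|c}
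 & $\log(2m)=n^{o(1)}$ & $\log m\ge n^{1/p}$, including $m=\infty$\\ \hline
\rule{0pt}{2.6ex}$p\le2$ & $n^{-2/(2+p)}$ & $n^{-2/(2+p)}$\\
$p>2$ & $n^{-2/(2+p)}$ & $n^{-1/p}$
\end{tabular}
\end{center}
Thus the slow rate $n^{-1/p}$, which for one task is a defect of least squares, becomes a barrier for all algorithms when there are enough tasks. The hypothesis classes of regularization networks have $p\le2$.

Several ingredients are classical. Input-dependent directions play a role like that of the reference labels in the graph dimension of multiclass learning \cite{Natarajan}. We use the leave-one-out principle \cite{HLW}, offset Rademacher processes \cite{LRS}, and the device of conditioning on observations until the next one is uninformative \cite{Montanari,RT}. Our upper bound for finite $m$ uses this device to simulate repeated measurements at one input. Our lower bound nests Shamir's secret sharing scheme \cite{Shamir}, with each level sharing the randomness of all the earlier ones.

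Section 2 gives the setting. Section 3 proves a bound valid for all $m$ and characterizes learnability. Section 4 establishes the upper and lower bounds that depend on $m$. The final rates are Theorems \ref{exact} and \ref{rates}.

\section{Multi-task Learning with General Hypothesis Classes}

Let $X$ be a compact metric space and $Y=\bR^m$, where $m=\infty$ means $Y=\ell^2$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $B$ for the closed unit ball of $Y$. For a probability measure $\mu$ on $X$, put $\|f\|_\mu^2=\int\|f(x)\|^2d\mu(x)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Logarithms are natural unless a base is shown.

A {\bf hypothesis class} is a nonempty set $\cF$ of Borel functions from $X$ to $B$. For the sake of measurability, we assume that it has a countable subset that is dense for pointwise convergence. A probability measure $\rho$ on $X\times B$, with marginal $\rho_X$, is {\bf admissible} if its regression function $f_\rho(x)=\int y\,d\rho(y|x)$ has a version in $\cF$. The optimal learning rate is
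$$
R_n(\cF):=\inf_{\bz\mapsto f_\bz}\ \sup_{\rho\ {\rm admissible}}\bE\|f_\bz-f_\rho\|_{\rho_X}^2,
$$
where $\bz$ consists of $n$ independent draws from $\rho$. The algorithm knows $\cF$ but not $\rho_X$. Outputs with $\|y\|_\infty\le M$, as in \cite{GuiZhang}, are covered after division by $M\sqrt m$. The loss then becomes the squared error per task, divided by $M^2$.

\begin{defn}
For a map $u:X\to B$, the {\bf slice} of $\cF$ along $u$ is
$$
\cF_u:=\{x\mapsto\langle u(x),f(x)\rangle:f\in\cF\}.
$$
The {\bf slice entropy} of $\cF$ is
$$
H(\gamma):=\sup_u\sup_\nu\log\cN(\cF_u,L^2(\nu),\gamma),\qquad\gamma>0.
$$
Here $\nu$ runs over the finitely supported probability measures on $X$, and $\cN$ is the least number of closed balls of radius $\gamma$, with arbitrary centers, needed for a cover.
\end{defn}

For $m=1$ this is the usual uniform empirical entropy. For another example, let $\cF$ be the unit ball of the reproducing kernel Hilbert space of a matrix-valued kernel $K$, where each $K(x,x)$ has operator norm at most one. Then $\langle u(x),f(x)\rangle=\langle f,K(x,\cdot)u(x)\rangle_K$ and $\|K(x,\cdot)u(x)\|_K\le1$. Hence Sudakov's inequality gives $H(\gamma)\le C\gamma^{-2}$ for every $m$.

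We shall use Pinsker's inequality and the basic properties of mutual information. We also use the bound
\begin{equation}\label{finite}
\bE\max_{a\in\cal A}\sum_i\sigma_ia_i\le\sqrt{2\log|{\cal A}|}\,\max_{a\in\cal A}\|a\|
\end{equation}
for independent uniform signs $\sigma_i$ and a finite set $\cal A$ of vectors. Two further known results are needed.

\begin{lemma}\label{pinelis}\cite{Pinelis}
If $\xi_1,\dots,\xi_k$ are independent centered random vectors in a separable Hilbert space and $\|\xi_i\|\le b$, then $\bP(\|\sum_i\xi_i\|\ge t)\le2\exp(-t^2/(2kb^2))$ for all $t>0$.
\end{lemma}

A class of real functions {\bf $\gamma$-shatters} $x_1,\dots,x_k$ if there are numbers $\alpha_i$ such that, for each $\sigma\in\{\pm1\}^k$, some member $g$ satisfies $\sigma_i(g(x_i)-\alpha_i)\ge\gamma$ for all $i$.

\begin{lemma}\label{mv}\cite{MV}
There are absolute constants $c_0,C>0$ with the following property. If $0<\gamma<1$ and a class of $[-1,1]$-valued functions does not $c_0\gamma$-shatter more than $k$ points, then its entropy at scale $\gamma$ in every $L^2(\nu)$ is at most $Ck\log(2/\gamma)$.
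\end{lemma}

Our upper bounds will be proved for the {\bf fixed design problem}. Here $x_1,\dots,x_n\in X$ are given, possibly with repetitions. The labels $y_1,\dots,y_n$ are independent, $\|y_i\|\le2$, and $\bE y_i=f(x_i)$ for some $f\in\cF$. A {\bf rule} computes vectors $\hat a_1,\dots,\hat a_n$ from the inputs and labels. Its risk is $\frac1n\sum_i\bE\|\hat a_i-f(x_i)\|^2$.

\begin{lemma}\label{reduction}
If a measurable, possibly randomized, rule has risk at most $\varepsilon^2$ in every fixed design problem of size $n$, then $R_n(\cF)\le2\varepsilon^2$.
\end{lemma}
\begin{proof}
Take $n-1$ of the sample data and replace each label $y_i$ by $2b_iy_i$, where the $b_i$ are independent and uniform on $\{0,1\}$. To predict at $x$, insert $(x,0)$ at a uniformly random position $j$, apply the rule, and return $\hat a_j$.

Compare this with the experiment in which $n$ pairs are drawn from $\rho$ and all their labels are replaced by $2b_iy_i$. Given the inputs, that is a fixed design problem. Hence the expected squared error at a random position $j$ is at most $\varepsilon^2$. When $x$ is drawn from $\rho_X$, our procedure is this experiment conditioned on the event $b_j=0$, which has probability $1/2$. Its error is therefore at most $2\varepsilon^2$. Averaging the prediction over the auxiliary randomness does not increase the error.
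\end{proof}

\section{Characterizing Learnability by Single-task Slices}

We begin with a bound in which $m$ does not appear. Least squares interacts with the noise through only one slice, namely the one along the noise itself.

\begin{theorem}\label{free}
Let $1\le m\le\infty$, $\gamma>0$, and $\Gamma=2^k\gamma$ for an integer $k\ge0$. Every hypothesis class satisfies
\begin{equation}\label{freeeq}
R_n(\cF)\le C\Bigl(\gamma+\Gamma^2+\sum_{l=0}^{k-1}2^l\gamma\sqrt{\frac{H(2^l\gamma)}n}+\frac{(1+H(\Gamma))\log(2n)}n\Bigr).
\end{equation}
In particular, for $0<\gamma\le1$,
\begin{equation}\label{freeone}
R_n(\cF)\le C\Bigl(\gamma+\frac{(1+H(\gamma))\log(2n)}n\Bigr).
\end{equation}
\end{theorem}
\begin{proof}
We work in the fixed design problem. Let $\hat f$ be the first element of a countable dense subset of $\cF$ that minimizes $\sum_i\|y_i-g(x_i)\|^2$ over $g\in\cF$ to within $1$. Comparing $\hat f$ with $f$ gives
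$$
\sum_i\|(\hat f-f)(x_i)\|^2\le2+\sup_{g\in\cF}\sum_i\Bigl(4\langle y_i-f(x_i),(g-f)(x_i)\rangle-\|(g-f)(x_i)\|^2\Bigr).
$$
Let $y_i'$ be independent copies of the labels. For each distinct input $x$, let $n_x$ be its multiplicity, and put $W_x=\sum_{i:x_i=x}(y_i-y_i')$ and $w_x=\|W_x\|$. By Jensen's inequality, the expected supremum does not decrease when $y_i-f(x_i)$ is replaced by $y_i-y_i'$. The $W_x$ are independent and symmetric, so we may multiply them by independent signs $\sigma_x$.

Condition on the $W_x$ and set $u(x)=W_x/w_x$, with $u(x)=0$ where this is undefined. Since $|\langle u,g-f\rangle|\le\|g-f\|$, it suffices to bound
\begin{equation}\label{offset}
\bE_\sigma\sup_a\sum_x\bigl(4\sigma_xw_xa_x-n_xa_x^2\bigr),
\end{equation}
where $a=\langle u,g-f\rangle$ runs over a translate of $\cF_u$.

Put $S=\sum_x(w_x^2+n_x)$ and $\nu(\{x\})=(w_x^2+n_x)/S$. For $0\le l\le k$, let $a^{(l)}$ be a nearest center to $a$ in a minimal cover of radius $2^l\gamma$ in $L^2(\nu)$. The Cauchy--Schwarz inequality gives
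$$
\sum_xw_x|a_x-a_x^{(0)}|\le\gamma\sqrt{nS}.
$$
The difference $a^{(l)}-a^{(l+1)}$ takes at most $e^{2H(2^l\gamma)}$ values, each of norm at most $3\cdot2^l\gamma$ in $L^2(\nu)$. By (\ref{finite}),
$$
\bE_\sigma\sup_a\sum_x\sigma_xw_x(a_x^{(l)}-a_x^{(l+1)})\le6\cdot2^l\gamma\sqrt{SH(2^l\gamma)}.
$$
Also $\sum_xn_xa_x^2\ge\frac12\sum_xn_x(a_x^{(k)})^2-S\Gamma^2$. Finally, put $\kappa=1+\max_xw_x^2/n_x$. For every fixed vector $b$,
$$
\bE_\sigma\exp\Bigl(\frac1{16\kappa}\sum_x\bigl(4\sigma_xw_xb_x-\tfrac12n_xb_x^2\bigr)\Bigr)\le1.
$$
So the expected maximum of this sum over the possible values $b=a^{(k)}$ is at most $16\kappa H(\Gamma)$. Altogether, (\ref{offset}) is at most
$$
4\gamma\sqrt{nS}+24\sum_{l=0}^{k-1}2^l\gamma\sqrt{SH(2^l\gamma)}+S\Gamma^2+16\kappa H(\Gamma).
$$
We have $\bE S\le9n$, and $\bE\kappa\le C\log(2n)$ by Lemma \ref{pinelis} and a union bound. Dividing by $n$ and applying Lemma \ref{reduction} proves (\ref{freeeq}). The choice $k=0$ gives (\ref{freeone}).
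\end{proof}

A converse is not automatic, because a vector label may reveal much more than its component along $u$. For convex classes, averaging removes this additional information.

\begin{theorem}\label{learnable}
Let $1\le m\le\infty$, and let $\cF$ be convex with $0\in\cF$. Then $R_n(\cF)\to0$ if and only if $H(\gamma)<\infty$ for all $\gamma>0$. More precisely, with $\gamma_*=\inf\{\gamma>0:H(\gamma)<\infty\}$,
$$
c\gamma_*^2\le\lim_{n\to\infty}R_n(\cF)\le C\gamma_*.
$$
\end{theorem}
\begin{proof}
The upper bound follows from (\ref{freeone}). Suppose $H(\gamma)=\infty$, and fix $n$. By Lemma \ref{mv}, for arbitrarily large $k$ some slice $c_0\gamma$-shatters points $x_1,\dots,x_k$. Let $f_\sigma\in\cF$ be the corresponding functions, and let $\sigma$ be uniform on $\{\pm1\}^k$. The vectors $b_i(\sigma_i)=\bE[f_\sigma(x_i)|\sigma_i]$ satisfy
$$
\|b_i(1)-b_i(-1)\|\ge2c_0\gamma.
$$
For a set $S$ of $2n$ indices, define
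$$
g_\sigma=\bE[f_\sigma|(\sigma_j)_{j\in S}]\in\cF,\qquad e_i=g_\sigma(x_i)-b_i(\sigma_i),\quad i\in S.
$$
Expand $f_\sigma(x_i)$ in the orthonormal basis $\prod_{j\in T}\sigma_j$, $T\subseteq\{1,\dots,k\}$. Then $e_i$ consists of the terms with $T\subseteq S$ and $T\not\subseteq\{i\}$. If $S$ is uniformly random subject to containing $i$, a given $T\not\subseteq\{i\}$ lies in $S$ with probability at most $2n/k$. By Parseval's identity, we can therefore fix $S$ so that
\begin{equation}\label{smalle}
\frac1{2n}\sum_{i\in S}\bE\|e_i\|^2\le\frac{2n}k.
\end{equation}

Let the input be uniform on $\{x_i:i\in S\}$. Let the label at $x_i$ be $b_i(\sigma_i)$ with probability $1/4$, be $e_i/\|e_i\|$ with probability $\|e_i\|/4\le1/2$, and be zero otherwise. The regression function is $g_\sigma/4\in\cF$.

Compare this problem with the one in which every $e_i$ is replaced by zero. By (\ref{smalle}), as $k\to\infty$, the joint laws of $\sigma$ and the sample differ by $o(1)$ in total variation, and the targets differ by $o(1)$ in mean square. Predictions may be restricted to $B$, so the Bayes risks differ by $o(1)$. In the second problem at least half of the inputs are unobserved, and their signs remain uniform given the sample. Hence $R_n(\cF)\ge\frac12(c_0\gamma/4)^2$.
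\end{proof}

\section{Learning Rates and the Number of Tasks}

For one task, the first term in (\ref{freeone}) can be improved from $\gamma$ to $\gamma^2$ \cite{RST}. We now determine how much of this improvement remains for $m$ tasks. Convexity is no longer assumed. In the first three subsections $m$ is finite.

\subsection{Error Decomposition}

Consider the fixed design problem. Round each coordinate of each label at random to a neighboring multiple of $m^{-1/2}$, preserving its mean. This moves a label by at most $1$, so the new labels lie in the finite set
$$
\cG:=(m^{-1/2}\mathbb Z^m)\cap3B.
$$
The unknown parameter is $\theta=(f,p_1,\dots,p_n)$, where $f\in\cF$ and $p_i$ is a law on $\cG$ with mean $f(x_i)$.

For fixed inputs, the rules $\cG^n\to B^n$ form a compact convex set, on which the risk is convex and continuous. By the minimax theorem \cite{Fan}, the best worst-case risk equals the supremum of the Bayes risks over finitely supported priors on $\theta$.

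Suppose these Bayes risks are at most $\varepsilon^2$ for all inputs. Choose the first rule in a fixed countable dense family whose worst-case risk is below $2\varepsilon^2$. This choice is measurable in the inputs. Indeed, the polytope of laws on $\cG$ with a given mean depends continuously on the mean. So the worst-case risk of a rule is a supremum, over a countable dense subset of $\cF$, of a continuous function of $(f(x_i))_i$. Lemma \ref{reduction} then gives $R_n(\cF)\le4\varepsilon^2$.

We therefore fix the inputs and a finitely supported prior, and bound the Bayes risk. Reveal the labels in the order of an independent uniform permutation $\pi$. Write $Z_t=(\pi_t,y_{\pi_t})$ and $Z^t=(Z_1,\dots,Z_t)$. For $0\le t<n$, let $\mu_t$ be the empirical measure of the $n-t$ inputs whose labels are still hidden.

\begin{defn}
A {\bf summary at time $t$} is a finitely valued random variable $U$ generated from $\theta$, $Z^t$ and independent auxiliary randomness. Its {\bf approximation error} and {\bf sampling error} are
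$$
D(U,t):=\bE\bigl\|f-\bE[f|U,Z^t]\bigr\|_{\mu_t}^2,\qquad S(U,t):=I(\theta;U|Z^t),
$$
where $I$ denotes mutual information.
\end{defn}

The learner does not see $U$, and $S(U,t)$ measures the information in $U$ that the sample has not yet supplied. A summary at time $t$ is also a summary at any time $s$ with $t\le s<n$. Given $(\theta,U,Z^s)$, the input $x_{\pi_n}$ has law $\mu_s$. So $\bE\|f-\bE[f|U,Z^t]\|^2_{\mu_s}$ does not depend on $s$. Since conditional means minimize squared error, it follows that
\begin{equation}\label{monotone}
D(U,s)\le D(U,t).
\end{equation}

\begin{prop}\label{decomposition}
For every summary $U$ at a time $t<n$, the Bayes risk is at most $D(U,t)+2S(U,t)$.
\end{prop}
\begin{proof}
The Bayes risk is the least mean squared error for estimating $f(x_{\pi_n})$ from $\pi$ and all the labels. It is thus at most
$$
\bE\bigl\|f-\bE[f|Z^t]\bigr\|_{\mu_t}^2=D(U,t)+\bE\bigl\|\bE[f|U,Z^t]-\bE[f|Z^t]\bigr\|_{\mu_t}^2.
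$$
At each input, the distance between the two conditional means is at most the $\ell^1$ distance between the corresponding conditional laws of $\theta$. By Pinsker's inequality, the last term is at most $2I(\theta;U|Z^t)$.
\end{proof}

We shall start with an accurate summary and replace it repeatedly. Each replacement divides the sampling error by a fixed factor and adds about $\gamma^2$ to the approximation error.

\subsection{Approximation Error}

The new summary will be an artificial sample with several labels at each input. Let $(x_i)_{i\in\cal I}$ be a finite family of inputs with empirical measure $\mu$. Let $(f,U)$ be a finitely valued random pair with $f\in\cF$, and put $\tau=\bE[f|U]$. For each $i$ and each value of $U$, let $q_{U,i}$ be a law on $\cG$ with mean $\tau(x_i)$.

A {\bf group of size $r$} consists of a uniform index $i\in\cal I$ and $r$ independent draws from $q_{U,i}$. Groups are generated independently of one another and of $f$, given $U$.

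\begin{lemma}\label{replicate}
Let $0<\gamma\le1$, $H(\gamma)<\infty$ and $J\in\bN$. There is a list of group sizes, depending only on $\gamma$, $H(\gamma)$ and $J$, with sum
$$
Q\le CJ^2(1+H(\gamma))\gamma^{-2}\log^6(4/\gamma),
$$
such that the collection $V$ of these groups always satisfies
$$
\bE\bigl\|\tau-\bE[\tau|V]\bigr\|_\mu^2\le171\gamma^2+\frac DJ,\qquad\mbox{where }D:=\bE\|f-\tau\|_\mu^2.
$$
\end{lemma}
\begin{proof}
Put $\ell=\lceil\log_2(4/\gamma)\rceil$ and $T=8\ell J$. Let $s$ run over the $\ell$ scales $2,1,\frac12,\dots,2^{2-\ell}$. The smallest lies in $(\gamma/2,\gamma]$. A {\it block} contains, for each $s$, $N_s$ groups of size $r_s$, where
$$
N_s=\bigl\lceil2T^2\ell(1+H(\gamma))s^2/\gamma^2\bigr\rceil,\qquad r_s=\lceil C_0\ell/s^2\rceil.
$$
By Lemma \ref{pinelis}, we can fix the absolute constant $C_0$ so that the mean label $\bar y$ of a group of size $r_s$ with input $x$ satisfies
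\begin{equation}\label{groupmean}
\bP\bigl(\|\bar y-\tau(x)\|>s/64\bigr)\le\gamma^2/(2\ell).
\end{equation}
Let $V$ consist of $2\ell$ blocks. Since $N_sr_s\le CT^2\ell^2(1+H(\gamma))\gamma^{-2}$, the bound on $Q$ holds.

Let $W$ consist of some number of blocks, and let $W^+$ contain one more. Set
$$
h=\tau-\bE[\tau|W],\qquad v=\bE\|h\|_\mu^2,\qquad v^+=\bE\bigl\|\tau-\bE[\tau|W^+]\bigr\|_\mu^2\le v.
$$
We claim that
\begin{equation}\label{halving}
v^+\le\frac v2+85\gamma^2+\frac D{2J}.
\end{equation}
Initially $v\le1$, and $2^{-2\ell}\le\gamma^2$. So the lemma follows by iterating (\ref{halving}).

Let $(f',U')$ be a conditionally independent copy of $(f,U)$ given $W^+$, and put $\tau'=\bE[f'|U']$. Then $(f',U',W^+)$ has the same law as $(f,U,W^+)$, and
\begin{equation}\label{copy}
\bE[f'|U,W^+]=\bE[\tau|W^+],\qquad\bE[f'|U,U',W^+]=\tau'.
\end{equation}
With $a(x)=\langle h(x),\tau(x)-f'(x)\rangle$, it follows that
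$$
v^+=\bE\int a\,d\mu,\qquad\bE\|\tau-f'\|_\mu^2=2v^++D.
$$
Put $X_s=\{x:s/2<\|h(x)\|\le s\}$ and $\beta_s=\bE\mu(X_s)$, so that
\begin{equation}\label{levels}
\sum_s\beta_s\le1,\qquad\sum_ss^2\beta_s\le4v.
\end{equation}
Write $[t]_s$ for the truncation of a real number $t$ to $[-Ts^2,Ts^2]$, and note that $|t-[t]_s|\le t^2/(Ts^2)$. Let $\hat\mu_s$ be the empirical measure of the $N_s$ inputs at scale $s$ in the new block. We split $v^+$ into four parts.

\begin{enumerate}
\item {\it Small residuals.} Outside $\bigcup_sX_s$ we have $\|h\|\le\gamma$. By the first identity in (\ref{copy}), this region contributes at most $\gamma\sqrt{v^+}\le\gamma\sqrt v$.

\item {\it Truncation.} On $X_s$ we have $|a-[a]_s|\le\|\tau-f'\|^2/T$. Hence
$$
\sum_s\bE\int_{X_s}(a-[a]_s)\,d\mu\le\frac{2v+D}T.
$$

\item {\it Passing to the new inputs.} Condition on $(U,W)$, which fixes $h$, $\tau$ and the sets $X_s$. The new inputs are independent with law $\mu$. Bound $\int_{X_s}[a]_s\,d(\mu-\hat\mu_s)$ by its supremum over $f'\in\cF$, and symmetrize.

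The integrand depends on $f'$ only through the slice along $u=h/\|h\|$, and it is $s$-Lipschitz in the value of that slice. Cover the slice at radius $\gamma$ in $L^2$ of $\hat\mu_s$ conditioned on $X_s$. (There is nothing to cover if $\hat\mu_s(X_s)=0$.) Passing to the cover costs at most $s\gamma\hat\mu_s(X_s)$. By (\ref{finite}) and Jensen's inequality,
$$
\bE\int_{X_s}[a]_s\,d(\mu-\hat\mu_s)\le2s\gamma\beta_s+2Ts^2\sqrt{\frac{2H(\gamma)\beta_s}{N_s}}\le2s\gamma\beta_s+2s\gamma\sqrt{\beta_s/\ell}.
$$
By (\ref{levels}) and the Cauchy--Schwarz inequality, the sum over $s$ is at most $8\gamma\sqrt v$.

\item {\it Values at the new inputs.} Let $x$ be the input of a new group at scale $s$. Write $a=a_1+a_2$, where $a_1=\langle h,\tau-\tau'\rangle$ and $a_2=\langle h,\tau'-f'\rangle$. On $X_s$,
$$
[a]_s\le|a_1|+[a_2]_s\le|a_1|+a_2+\|\tau'-f'\|^2/T.
$$
Inequality (\ref{groupmean}) holds for $\tau'$ as well as for $\tau$. Thus $\|\tau(x)-\tau'(x)\|\le s/32$ except with probability $\gamma^2/\ell$, while always $|a_1|\le4$. The second identity in (\ref{copy}) gives $\bE[{\bf1}_{X_s}(x)a_2(x)]=0$. Moreover, $\bE\|\tau'(x)-f'(x)\|^2=\bE\|\tau(x)-f(x)\|^2=D$. Therefore
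$$
\sum_s\bE\int_{X_s}[a]_s\,d\hat\mu_s\le\sum_s\Bigl(\frac{s^2\beta_s}{32}+\frac{4\gamma^2}\ell+\frac DT\Bigr)\le\frac v8+4\gamma^2+\frac{\ell D}T.
$$
\end{enumerate}
Adding the four parts and using $T=8\ell J\ge16$, we obtain
$$
v^+\le9\gamma\sqrt v+\frac v4+4\gamma^2+\frac D{2J}.
$$
Since $9\gamma\sqrt v\le v/4+81\gamma^2$, this proves (\ref{halving}).
\end{proof}

\subsection{Sampling Error}

We next show that the artificial sample carries little information if it is drawn at a suitable time. Let $\gamma$, $J$ and $Q$ be as in Lemma \ref{replicate}.

\begin{lemma}\label{round}
Let $A\ge2$ be an integer and $U$ a summary at time $t$, where $t+AQ\le n$. There are a time $s$ with $t\le s<t+AQ$ and a summary $V$ at time $s$ such that
$$
S(V,s)\le\frac{S(U,t)}A,\qquad D(V,s)\le\Bigl(1+\frac1J\Bigr)D(U,t)+171\gamma^2.
$$
\end{lemma}
\begin{proof}
Given $(\theta,Z^t)$, the later observations are independent of $U$. The chain rule and the data processing inequality give
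$$
\sum_{s=t}^{t+AQ-1}I(U;Z_{s+1}|Z^s)\le I(U;\theta|Z^t).
$$
Choose $s$ with $I(U;Z_{s+1}|Z^s)\le S(U,t)/(AQ)$.

Condition on $Z^s$. Let $\cal I$ be the set of hidden indices, and let $q_{U,i}$ be the conditional law of $y_i$ given $(U,Z^s)$. For a hidden $i$, the law of $y_i$ given $(\theta,U,Z^s)$ is still $p_i$. So $q_{U,i}$ has mean $\tau(x_i)$, where $\tau=\bE[f|U,Z^s]$. Generate $V$ as in Lemma \ref{replicate}. It is a summary at time $s$.

Given $Z^s$, the indices in $V$ are independent of $U$. Given also these indices and $U$, the $Q$ labels in $V$ are independent. Each label, together with its index, has the same joint law with $(U,Z^s)$ as $Z_{s+1}$. Mutual information is subadditive over conditionally independent observations, so
$$
S(V,s)\le I(U;V|Z^s)\le Q\,I(U;Z_{s+1}|Z^s)\le S(U,t)/A.
$$
Since $\bE[f|U,V,Z^s]=\tau$, orthogonality gives
$$
D(V,s)=D(U,s)+\bE\bigl\|\tau-\bE[\tau|V,Z^s]\bigr\|_{\mu_s}^2.
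$$
Apply Lemma \ref{replicate} for each value of $Z^s$, take expectations, and use (\ref{monotone}).
\end{proof}

\begin{theorem}\label{finitem}
There is an absolute constant $C_1$ with the following property. Let $m<\infty$ and $0<\gamma\le1$, and let the integers $A\ge2$ and $J\ge1$ satisfy
\begin{equation}\label{conditions}
A^J\ge mn^2,\qquad n\ge C_1AJ^3(1+H(\gamma))\gamma^{-2}\log^6(4/\gamma).
\end{equation}
Then $R_n(\cF)\le CJ\gamma^2$.
\end{theorem}
\begin{proof}
Take a $\gamma$-net of $B$ with at most $(3/\gamma)^m$ points. Let $U$ record a nearest net point to each $f(x_i)$. Then
$$
D(U,0)\le\gamma^2,\qquad S(U,0)\le nm\log(3/\gamma)\le mn^2\gamma^2.
$$
For $C_1$ large, (\ref{conditions}) gives $JAQ\le n$. We can therefore apply Lemma \ref{round} $J$ times. The final summary has sampling error at most $\gamma^2$ and approximation error at most $e(1+171J)\gamma^2$. By Proposition \ref{decomposition}, the Bayes risk is at most $CJ\gamma^2$ for all inputs and priors. As shown in Section 4.1, this suffices.
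\end{proof}

\begin{coro}\label{general}
Let $m<\infty$ and $L=\log(2mn)$. For every hypothesis class and every $0<\gamma\le1$,
$$
R_n(\cF)\le C\Bigl(L\gamma^2+L^4\log^6(2n)\frac{1+H(\gamma)}n\Bigr).
$$
\end{coro}
\begin{proof}
Put $\gamma_1^2=\max\{\gamma^2,\,CL^3\log^6(2n)(1+H(\gamma))/n\}$ with $C$ large. If $\gamma_1>1$, use $R_n(\cF)\le1$. Otherwise $H(\gamma_1)\le H(\gamma)$ and $\log(4/\gamma_1)\le2\log(2n)$. So Theorem \ref{finitem} applies at scale $\gamma_1$, with $A=2$ and $J=\lceil\log_2(2mn^2)\rceil$.
\end{proof}

\subsection{Lower Bounds}

The preceding proof loses $\gamma^2$ in each of $J$ rounds. We now construct a class on which every algorithm suffers such a loss. It has $J$ levels, all of which are hidden from the learner. Yet once a short list of alternatives is fixed, a slice is sensitive to essentially one level only.

\begin{theorem}\label{construction}
Let $J,N\ge1$ and $r\ge2$ be integers, and let $q\ge4r$ be a prime. Suppose
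\begin{equation}\label{lowerconditions}
m\ge4q^5(1+rN)^J,\qquad\binom nrN^{1-r}\le\frac12.
\end{equation}
Then there is a finite hypothesis class $\cF$ on $X=\{1,\dots,N\}$ with $R_n(\cF)\ge1/(4q)$ and
\begin{equation}\label{profile}
H(\gamma)\le\left\{\begin{array}{ll}
0,&\gamma\ge\sqrt{2/q},\\[2pt]
\log(1+Jq),&\gamma\ge\gamma_0:=\sqrt{2/(qJ)}+2\sqrt r/q,\\[2pt]
N\log(1+1/\gamma),&\gamma>0.
\end{array}\right.
\end{equation}
\end{theorem}
\begin{proof}
{\it The class.} Put $d_j=(1+rN)^{j-1}$ and $E_j=\bF_q^{d_j}$. A parameter consists of $w_1\in E_1$ and of tuples $t_j(x)\in E_j^r$, for $1\le j\le J$ and $x\in X$. Define recursively the {\it secrets}
$$
w_{j+1}:=\bigl(w_j,t_j(1),\dots,t_j(N)\bigr)\in E_{j+1}.
$$
Thus $w_j$ determines all the parameters of the levels below $j$. For $w\in E_j$ and $t=(t^0,\dots,t^{r-1})\in E_j^r$, consider the polynomial
$$
P_{w,t}(a)=a^rw+\sum_{i=0}^{r-1}a^it^i,\qquad a\in\bF_q.
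$$

Assign to each pair $(a,z)\in\bF_q\times E_j$ a unit vector $e_j(a,z)$ in dimension $k_j=4q^5d_j$, so that the inner products for distinct pairs have modulus at most $q^{-2}$. Such vectors exist. For normalized random sign vectors, two given pairs violate the condition with probability at most $2\exp(-k_j/(2q^4))=2e^{-2qd_j}$, and the number of pairs $(a,z)$ is $q^{1+d_j}\le e^{qd_j}$. Set
$$
c_j(w,t)=\frac1q\sum_{a\in\bF_q}e_j\bigl(a,P_{w,t}(a)\bigr).
$$
Expanding the inner product gives
\begin{equation}\label{agreement}
\Bigl|q^2\langle c_j(w,t),c_j(w',t')\rangle-\#\{a:P_{w,t}(a)=P_{w',t'}(a)\}\Bigr|\le1.
\end{equation}
Distinct polynomials of degree at most $r$ agree in at most $r$ points. Hence
\begin{equation}\label{gram}
\frac1q-\frac1{q^2}\le\|c_j(w,t)\|^2\le\frac2q,\qquad|\langle c_j(w,t),c_j(w',t')\rangle|\le\frac{2r}{q^2}\quad\mbox{if }w\ne w'.
\end{equation}
Let $\cF$ consist of the functions
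$$
f(x)=J^{-1/2}\bigl(c_j(w_j,t_j(x))\bigr)_{j=1}^J.
$$
By (\ref{lowerconditions}), $\sum_jk_j\le m$, so we may regard their values as elements of $B$.

\smallskip
{\it The entropy.} The first bound in (\ref{profile}) holds because $\|f(x)\|^2\le2/q$. The third follows by covering $[-1,1]^N$ with cubes.

For the second, fix $u$ and $\nu$. Let $u_j$ be the component of $u$ at level $j$, and put $\omega_j=\|u_j\|_\nu$. Then $\sum_j\omega_j^2\le1$. For $w\in E_j$, define
$$
\Lambda_j(w)=\int\max_t\langle u_j(x),c_j(w,t)\rangle^2\,d\nu(x).
$$
Take $k$ distinct values of $w$ and any one $t$ for each. By (\ref{gram}), the Gram matrix of the vectors $c_j(w,t)$ has norm at most $2/q+2rk/q^2$. Applying this at each $x$ with the maximizing choices of $t$, we get
$$
\sum_w\Lambda_j(w)\le\bigl(2/q+2rk/q^2\bigr)\omega_j^2,
$$
where the sum is over these $k$ values. Call $w$ {\it heavy} if $\Lambda_j(w)>4r\omega_j^2/q^2$. It follows that each level has fewer than $q/r$ heavy values.

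Given a parameter, let $j_*$ be the last level whose secret is heavy, with $j_*=0$ if there is none. The part of $\langle u,f\rangle$ coming from the levels $j<j_*$ is determined by $w_{j_*}$, and is zero if $j_*=0$. So it is one of at most $1+Jq$ functions. Level $j_*$ contributes at most $\sqrt{2/(qJ)}$ in $L^2(\nu)$. The later levels contribute at most
$$
J^{-1/2}\sum_j\frac{2\sqrt r\,\omega_j}q\le\frac{2\sqrt r}q.
$$
Hence $1+Jq$ balls of radius $\gamma_0$ cover $\cF_u$.

\smallskip
{\it The risk.} Choose the parameter uniformly, and let $\rho_X$ be uniform. To generate a label at $x$, draw a uniform $a\in\bF_q$ and put
$$
y=J^{-1/2}\bigl(e_j(a,P_{w_j,t_j(x)}(a))\bigr)_{j=1}^J.
$$
Then $\|y\|=1$, and its conditional mean is $f(x)$. We may give the learner $a$ and the polynomial values themselves. By (\ref{lowerconditions}) and a union bound, with probability at least $1/2$ no input occurs $r$ or more times. Condition on inputs with this property and on their values of $a$.

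Consider any set of distinct pairs $(x,a)$ with at most $r$ pairs for each $x$. Given $w_j$, polynomial interpolation shows that the values $P_{w_j,t_j(x)}(a)$ at these pairs are independent and uniform on $E_j$. They are therefore independent of $w_j$, which determines all values at the lower levels. So the values at these pairs are jointly independent and uniform over all levels.

Apply this to the observed pairs together with one unobserved pair $(x,a)$. It shows that $P_{w_j,t_j(x)}(a)$ is uniform given the data. Consequently, two independent posterior copies of the polynomial at level $j$ and input $x$ agree in at most $r-1+q/|E_j|\le r$ points on average. By (\ref{agreement}), the posterior mean of $c_j(w_j,t_j(x))$ has squared norm at most $(r+1)/q^2$. By (\ref{gram}), the posterior variance is at least
$$
\frac1q-\frac{r+2}{q^2}\ge\frac1{2q}.
$$
Averaging over $j$ and $x$, and allowing for the conditioning, we obtain $R_n(\cF)\ge1/(4q)$.
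\end{proof}

\subsection{Ultimate Learning Rates}

Our first conclusion gives the effect of the number of tasks up to absolute constants.

\begin{theorem}\label{exact}
There is an absolute constant $C_2$ such that, under the assumptions
\begin{itemize}
\item $1\le m\le\infty$ and $0<\gamma\le1/2$,
\item $d\ge7\log(1/\gamma)$,
\item $n\ge(d/\gamma)^{C_2}$,
\end{itemize}
the supremum over all input spaces and all $m$-task hypothesis classes with $H(\gamma)\le d$ satisfies
$$
c\min\Bigl\{\gamma,\ \gamma^2\frac{\log(mn)}{\log n}\Bigr\}\le\sup_\cF R_n(\cF)\le C\min\Bigl\{\gamma,\ \gamma^2\frac{\log(mn)}{\log n}\Bigr\}.
$$
\end{theorem}
\begin{proof}
Put $\lambda=\log(mn)/\log n\in[1,\infty]$. By (\ref{freeone}), $R_n(\cF)\le C\gamma$. If $\lambda<1/\gamma$, take $A=\lceil\sqrt n\rceil$ and $J=\lceil4\lambda\rceil\le5/\gamma$. Then (\ref{conditions}) holds for $C_2$ large, and Theorem \ref{finitem} gives $R_n(\cF)\le C\lambda\gamma^2$.

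We turn to the lower bound. If $\lambda<10$, take the single-task class of all functions from $\{1,\dots,2n\}$ to $\{\pm\gamma\}$. It has $H(\gamma)=0$. Uniform inputs and random signs give $R_n\ge\gamma^2/2$, since at least half of the inputs are unobserved.

If $\lambda\ge10$, put
$$
J=\lfloor\min\{\lambda/10,1/\gamma\}\rfloor,\qquad r=2,\qquad N=n^2.
$$
By Bertrand's postulate, there is a prime $q$ between $8/(J\gamma^2)$ and $16/(J\gamma^2)$. Then $8/\gamma\le q\le n$ and
$$
4q^5(1+2n^2)^J\le n^{9J}\le n^{\lambda-1}=m.
$$
Also $\binom n2/N\le1/2$, so Theorem \ref{construction} applies. We have $\gamma_0\le\gamma/2+\sqrt2\gamma/4\le\gamma$, and hence $H(\gamma)\le\log(1+16/\gamma^2)\le d$. Finally, $R_n(\cF)\ge J\gamma^2/64$.
\end{proof}

Our second conclusion concerns the classical polynomial entropy condition. Let $\cR_p(n,m)$ be the supremum of $R_n(\cF)$ over all input spaces and all $m$-task hypothesis classes with
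$$
H(\gamma)\le\gamma^{-p}\quad\mbox{for all }0<\gamma\le1.
$$
Write $a\preceq b$ if $a\le C_p(\log n)^{C_p}b$ for a constant $C_p$ depending only on $p$. Write $a\approx b$ if both $a\preceq b$ and $b\preceq a$.

\begin{theorem}\label{rates}
Let $n\ge2$ and $1\le m\le\infty$.
\begin{itemize}
\item If $0<p\le2$, then $\cR_p(n,m)\approx n^{-2/(2+p)}$.
\item If $p>2$, then
$$
\min\Bigl\{n^{-\frac1p},\ n^{-\frac2{2+p}}(\log2m)^{\frac{p-2}{p+2}}\Bigr\}\preceq\cR_p(n,m)\preceq\min\Bigl\{n^{-\frac1p},\ n^{-\frac2{2+p}}(\log2m)^{\frac{p+8}{p+2}}\Bigr\}.
$$
\end{itemize}
In particular, for $p>2$ and $m=m(n)$, we have $\cR_p(n,m)=n^{-2/(2+p)+o(1)}$ if and only if $\log(2m)=n^{o(1)}$. If $p>2$ and $\log m\ge n^{1/p}$, including $m=\infty$, then $\cR_p(n,m)\approx n^{-1/p}$.
\end{theorem}
\begin{proof}
In (\ref{freeeq}), take $\gamma=n^{-1/p}$ and take $\Gamma$ within a factor $2$ of $n^{-1/(2+p)}$. The terms of the sum form a geometric progression. They are bounded by a multiple of $n^{-2/(2+p)}$ if $p\le2$, and of $n^{-1/p}$ if $p\ge2$. Thus
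$$
\cR_p(n,m)\preceq\max\{n^{-2/(2+p)},n^{-1/p}\}.
$$
The remaining upper bound follows from Corollary \ref{general} with $\gamma=(L^3/n)^{1/(2+p)}$. It is trivial if this number exceeds $1$.

For the lower bounds, first put $\varepsilon=\frac12n^{-1/(2+p)}$. The single-task class of all $\{\pm\varepsilon\}$-valued functions on $\lfloor\varepsilon^{-p}\rfloor$ points satisfies the entropy condition. Take uniform inputs and labels $\pm1$. Changing one sign changes the law of the sample by a Kullback--Leibler divergence of at most $Cn\varepsilon^{2+p}\le C$. So Assouad's lemma gives the classical bound $\cR_p(n,m)\ge cn^{-2/(2+p)}$.

This leaves the case where $p>2$, $m\ge n^{12}$, and $n$ is large in terms of $p$. Put
$$
J=\Bigl\lfloor\min\Bigl\{\frac{\log m}{3\log n},\frac{n^{1/p}}{\log n}\Bigr\}\Bigr\rfloor\ge4,\qquad q_0=(28\cdot4^p\,n\log n)^{\frac2{2+p}}J^{-\frac{p-2}{p+2}}.
$$
Choose a prime $q\in[q_0,2q_0]$, and set $r=\lfloor q/J\rfloor$ and $N=\lceil6n/r\rceil$. The bound $J\le n^{1/p}/\log n$ gives $q/J\ge(\log n)^{(2+2p)/(2+p)}$. So for large $n$,
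$$
\log_2(12n)\le r\le q/4,\qquad q\le n,\qquad rN\le7n,\qquad N\le14nJ/q.
$$
Both conditions in (\ref{lowerconditions}) hold, because
$$
4n^5(8n)^J\le n^{3J}\le m,\qquad\binom nrN^{1-r}\le N\Bigl(\frac{en}{rN}\Bigr)^r\le6n\,2^{-r}\le\frac12.
$$

We check that the class of Theorem \ref{construction} satisfies the entropy condition. Note that $\gamma_0\le\gamma_1:=4/\sqrt{qJ}$. The function $\gamma^p\log(1+1/\gamma)$ is increasing. Thus, for $\gamma\le\gamma_1$, the third bound in (\ref{profile}) gives
$$
\gamma^pH(\gamma)\le N\gamma_1^p\log(1+1/\gamma_1)\le\frac{14nJ}q\,\frac{4^p}{(qJ)^{p/2}}\,2\log n\le1,
$$
by the choice of $q_0$. For $\gamma_1<\gamma<\sqrt{2/q}$, the second bound gives $H(\gamma)\le\log(1+q^2)\le q/2\le\gamma^{-p}$. For larger $\gamma$ the entropy vanishes. Therefore
$$
\cR_p(n,m)\ge\frac1{8q_0}=\frac18(28\cdot4^p\,n\log n)^{-\frac2{2+p}}J^{\frac{p-2}{p+2}}.
$$
This is the stated lower bound, since $-\frac2{2+p}+\frac{p-2}{p(p+2)}=-\frac1p$. The last assertions follow from the two bounds and from $1/p<2/(2+p)$ for $p>2$.
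\end{proof}

We make some remarks on the kernel setting of \cite{GuiZhang}. The unit balls of vector-valued reproducing kernel Hilbert spaces in Section 2 have $H(\gamma)\le C\gamma^{-2}$. This is the largest exponent for which the worst-case rate is unaffected by the number of tasks. Banach spaces of functions can behave differently. For $p>2$, taking the absolutely convex hull of a subset of the unit ball of a Hilbert space preserves an entropy bound $\gamma^{-p}$, up to a constant depending on $p$ \cite{CKP}. Slicing commutes with this operation. So, after rescaling by such a constant, the lower bounds of Theorem \ref{rates} for $p>2$ hold for unit balls of vector-valued reproducing kernel Banach spaces.

Finally, we point out what remains open. The exact power of $\log m$ between the two extreme regimes of Theorem \ref{rates} is not determined. The rates are worst-case rates under a given entropy bound, and an individual class may be easier. For instance, constant functions are learned at the rate $1/n$ for every $m$. The algorithm of Theorem \ref{finitem} comes from the minimax theorem, and we do not know an efficient one with the same guarantee.

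\end{document}
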